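\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbf{E}}}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Noisy Tensor Completion in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
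\maketitle

\begin{abstract}
Let $T$ be an $n\times n\times n$ tensor within average entry-wise distance $\delta$ of a combination of rank one tensors of total weight $r^*$. Barak and Moitra showed that the sixth level of the sum-of-squares hierarchy predicts $T$ with error $2\delta+\gamma r^*$ from $O(C^6n^{3/2}\log^4 n/\gamma^2)$ random entries, if the factors are $C$-incoherent and the noise is bounded. They asked for a faster algorithm. The fast algorithms found since then need further assumptions on both the factors and the noise.

We achieve error $\delta+\gamma r^*$ from $m=O(n^{3/2}/\gamma^2)$ random entries in time $O(m)+\mathrm{poly}(1/\gamma)$. The factors and the noise are arbitrary, with no incoherence, conditioning or boundedness assumption. The running time is $O(m)$ whenever $\gamma\ge n^{-0.08}$. The result extends to rectangular tensors of any fixed order with $N$ entries and no dominant side, with $\sqrt N$ in place of $n^{3/2}$.

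The linear time algorithm is subgradient descent inside growing subspaces, which it learns from pairs of observations that share a fiber. The main step is a chaining argument over time. It shows that the subspaces for the entire descent cost only a constant factor more observations than those for a single step.
\end{abstract}

\section{Introduction}

A matrix of small nuclear norm can be predicted from a few random entries, even if the entries are corrupted and nothing is known about the gaps between its singular values \cite{SS}. There are also fast spectral algorithms for noisy matrix completion \cite{KMO}. For tensors, robustness and speed have been much harder to obtain together.

The basic robust guarantee is due to Barak and Moitra \cite{BM}. Take an $n_1\times n_2\times n_3$ tensor with $n_1\le n_2\le n_3=n$. Suppose it is a combination of rank one tensors of total weight $r^*$, whose factors have entries bounded by $C$, plus noise of average magnitude $\delta$. (Definitions are in Section~\ref{sec:results}.) From $m$ random entries, their algorithm finds, with probability $1-\epsilon$, a hypothesis whose average entry-wise error is at most
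\begin{equation}\label{eq:BM}
2\delta+4C^3r^*\sqrt{\frac{n_1^{1/2}(n_2+n_3)\log^4n+\log(2/\epsilon)}{m}},
\end{equation}
as long as no entry of the noise exceeds $\delta\sqrt{m/\log(2/\epsilon)}$ in magnitude. The factors may be arbitrarily correlated and the noise need not be random. The price is a semidefinite program of size $n^6$, for an input that may have size close to $n^{3/2}$. Barak and Moitra posed the problem of finding more efficient algorithms, and pointed to nearly linear time as a possibility.

Much has been proved since. Potechin and Steurer \cite{PS} obtained exact recovery for orthogonal factors. Montanari and Sun \cite{MS} gave spectral algorithms for noiseless observations, including one for overcomplete tensors with random factors. Xia, Yuan and Zhang \cite{XY,XYZ} obtained sample bounds that scale with $\sqrt{n_1n_2n_3}$ for incoherent, well-conditioned tensors, with no noise or independent noise. Nearly linear running times were achieved by Cai, Li, Poor and Chen \cite{CLPC}, for incoherent, well-conditioned tensors with independent noise, and by Liu and Moitra \cite{LM}, for noiseless tensors with robustly linearly independent factors. Stephan and Zhu \cite{SZ} removed the logarithms from the sample bound for weak recovery. All of these results are for more restricted models than that of (\ref{eq:BM}).

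The closest successor in a robust model is the work of Foster and Risteski \cite{FR}, who proved agnostic bounds with fast rates for the square loss. They also use the sixth level of the hierarchy, and they also ask whether the semidefinite program can be avoided. To our knowledge, no nearly linear time algorithm was known to achieve (\ref{eq:BM}).

Here we give an algorithm that runs in linear time for a polynomial range of accuracies. Its error bound is also better than (\ref{eq:BM}), and holds under weaker assumptions.

\subsection{Our Results}\label{sec:results}

Fix an order $d\ge3$. Let $T$ be an $n_1\times\dots\times n_d$ tensor, and put $N=n_1\cdots n_d$ and $n=\max_a n_a$. We write
\begin{equation}\label{eq:model}
T=\sum_{\ell=1}^r\sigma_\ell\; u^1_\ell\otimes\dots\otimes u^d_\ell+\Delta,\qquad \|u^a_\ell\|_2\le\sqrt{n_a}.
\end{equation}
Nothing else is assumed about the factors $u^a_\ell$, their number, or the noise $\Delta$. With $e$ ranging over the $N$ locations, set
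\[
r^*=\sum_\ell|\sigma_\ell|,\qquad \delta=\frac1N\sum_e|\Delta_e|,\qquad \err(X)=\frac1N\sum_e|X_e-T_e|.
\]
We observe $T$ at $m$ locations, sampled uniformly without replacement. Our algorithms are given $r^*$, or an upper bound which then takes its place, whereas the program in \cite{BM} is given $\delta$. Appendix~\ref{app} shows that knowing $r^*$ to within a polynomial factor is enough for the main theorem. Running time counts arithmetic operations, memory accesses and draws from standard distributions. Implicit constants may depend on $d$ and on the fixed exponents $\alpha,\beta$ below, and $\tO$ hides powers of $\log N$.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\alpha>0$ and suppose $n\le N^{1/2-\alpha}$. There is an algorithm that, given $m$ observations of a tensor of the form (\ref{eq:model}), outputs a hypothesis $X$ such that with probability at least $1-N^{-10}$,
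\[
\err(X)\le\delta+O\Bigg(r^*\sqrt{\frac{\sqrt N}{m}}\Bigg).
\]
It runs in time $O(m)+\mathrm{poly}(m/\sqrt N)$, after which any entry of $X$ can be computed in time $\mathrm{poly}(m/\sqrt N)$. For $n\times n\times n$ tensors, the running time is $O(m)$ whenever $m\le n^{5/3-\alpha}$.
\end{theorem}

Thus error $\delta+\gamma r^*$ takes $m=O(\sqrt N/\gamma^2)$ observations and time $O(m)+\mathrm{poly}(1/\gamma)$. Apart from the running time, this improves on (\ref{eq:BM}) in four ways.
\begin{enumerate}
\item The incoherence assumption, the factor $C^3$ and the bound on the largest entry of $\Delta$ are removed.
\item The coefficient of $\delta$ is one, which is optimal.
\item There is no logarithmic factor.
\item The quantity $n_1^{1/2}(n_2+n_3)$ becomes $\sqrt{n_1n_2n_3}$. For the shape $n^{3/4}\times n^{3/4}\times n$ this lowers the number of observations from $n^{11/8}$ to $n^{5/4}$.
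\end{enumerate}

The condition $n\le N^{1/2-\alpha}$ says that no side dominates. For equal sides it holds with $\alpha=1/6$. If any polynomial running time is acceptable, we can handle every shape and every confidence level.

\begin{theorem}\label{thm:sdp}
Let $T$ be of the form (\ref{eq:model}), of any shape. Suppose we are given $\Lambda\ge1$ such that the entries of $T-\Delta$ have magnitude at most $\Lambda r^*$. (The value $\Lambda=\sqrt N$ is always valid.) There is a $\mathrm{poly}(N)$ time algorithm whose output satisfies, for each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\err(X)\le\delta+O(r^*)\Bigg(\sqrt{\frac{\sqrt N+n+\log(2/\epsilon)}{m}}+\frac{\sqrt N\log^2N+\Lambda\log(2/\epsilon)}{m}\Bigg).
\]
\end{theorem}

With $d=3$ and $\Lambda=C^3$ this implies (\ref{eq:BM}), up to the value of the constant $4$. Indeed, let $x$ be the square root in (\ref{eq:BM}). The two terms in parentheses are $O(x)$ and $O(C^3x^2)$, and if $x>1$ then the zero tensor already satisfies (\ref{eq:BM}).

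Barak and Moitra obtain a sample bound that is linear in the rank by assuming that the $\sigma_\ell$ are random. Our fast algorithm competes with a larger class than (\ref{eq:model}). As a result, for moderate ranks the linear bound holds for every tensor, however much its components cancel.

\begin{corollary}\label{cor:rank}
Fix $\alpha>0$ and let $n$ be large. Let $T=T_0+\Delta$ be $n\times n\times n$, where $T_0$ has rank at most $r$ and its entries have mean square at most one. Let $\gamma\in(0,1)$ satisfy $r/\gamma^2\le n^{3/8-\alpha}$. From $m=O(rn^{3/2}/\gamma^2)$ observations we can find $X$ such that $\err(X)\le\delta+\gamma$ with probability at least $1-N^{-10}$. The running time is $O(m)+\tO\big(n(r/\gamma^2)^4+(r/\gamma^2)^8\big)$.
\end{corollary}

\subsection{Our approach}

Let $k\approx1/\gamma^2$. If we could see all of $T$, then $k$ steps of subgradient descent on $\err$ would reach error $\delta+\gamma r^*$. Each subgradient is the sign pattern of the current residual. It can be an arbitrary sign tensor, so we cannot estimate it. What we can estimate are its leading singular vectors in each mode, and its projection onto a product of low-dimensional subspaces. We therefore descend inside such a product, and enlarge the subspaces as we go.

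The singular vectors come from \emph{wedges}, which are pairs of observations that agree in all coordinates but one. Wedges underlie the spectral methods of \cite{MS,XY} and are explicit in \cite{SZ}. Luo, Ma, Stephan and Zhu \cite{LMSZ} recently showed that $\tO(n)$ wedges and $\tO(n)$ further entries suffice to complete an incoherent, well-conditioned tensor of fixed rank. In our setting, accuracy $\gamma$ for one subgradient takes about $nk^2$ wedges. By the birthday paradox, $k\sqrt N$ observations contain about this many. So a single step uses up our whole budget, and we need $k$ steps. We cannot simply reuse the wedges, because later subgradients depend on them.

Our main idea is to find singular vectors of \emph{averages} of subgradients over dyadic intervals of time. Long intervals are treated accurately, and short intervals only crudely. This is enough because the subspaces are nested. The directions added during disjoint intervals are orthogonal, so a fixed low rank tensor cannot have much weight on all of them. Both the error and the number of wedges then become convergent series over the scales. Splitting a partial sum into dyadic blocks is an old device, going back to the Rademacher--Menshov theorem. The new point is its use to share observations among the steps of a descent. The other ingredients are standard: the regret bound for gradient descent \cite{Z}, trimming of high degree vertices \cite{FO,KMO,LLV}, and the median of means \cite{NY}.

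When $k$ exceeds a fixed power of $N$, a $\mathrm{poly}(N)$ running time is also $\mathrm{poly}(k)$. In that range we follow the Rademacher complexity approach of \cite{BM}. We use their matrix, whose indexing goes back to Coja-Oghlan, Goerdt and Lanka \cite{CGL}, but we pair up observations along the longest side and prove a sharper spectral bound.

\subsection{Running Time vs. Sample Complexity}

We do not lower the exponent $3/2$. The connection to refuting random $3$-XOR in \cite{BM} is evidence that polynomial time algorithms cannot. For refutation itself, bounds without logarithmic factors are known \cite{dOT,SH}. Theorem~\ref{thm:main} says that once we have a large constant times $n^{3/2}$ observations, prediction takes no longer than reading them.

The speedup has limits. For $n\times n\times n$ tensors we prove linear time up to $m=n^{5/3-\alpha}$, and our analysis of the descent applies up to $m=n^{15/8-\alpha}$. For larger $m$, which includes the overcomplete regime of \cite{BM}, and for shapes with a dominant side, we still solve a semidefinite program. There our improvement is in the error bound and the assumptions.

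\subsection*{Organization}

Section~\ref{sec:descent} gives a deterministic analysis of the descent. Section~\ref{sec:wedges} implements it using random observations. Section~\ref{sec:spectral} proves the spectral bound needed for large $m$, and ends with the proofs of the three results above. Appendix~\ref{app} treats the case where $r^*$ is unknown.

\section{Noisy Tensor Completion and Subgradient Descent}\label{sec:descent}

This section identifies two conditions under which the descent succeeds. There is no randomness in it.

\subsection{The Objective}

For a tensor $X$, let $X_{(a)}$ be its $n_a\times(N/n_a)$ unfolding along mode $a$. The columns are indexed by the \emph{fibers} of mode $a$, that is, by the choices of the other $d-1$ coordinates. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

Given a scale $R>0$, put $\bar T=T/(R\sqrt N)$ and $L^*=(T-\Delta)/(R\sqrt N)$, and define
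\[
f(X)=\frac1{\sqrt N}\sum_e|X_e-\bar T_e|,\qquad G(X)_e=\frac{\sgn(X_e-\bar T_e)}{\sqrt N},
\]
where $\sgn(0)=1$. The function $f$ is convex and $1$-Lipschitz in the Frobenius norm. The tensor $G(X)$ is a subgradient of $f$ at $X$, and $\|G(X)\|_F=1$. Moreover
\begin{equation}\label{eq:scale}
\err(R\sqrt N\,X)=\delta+R\,\big(f(X)-f(L^*)\big).
\end{equation}

\begin{definition}
Let $\cB$ be the set of tensors $L$ with $\|L_{(a)}\|_*\le1$ for every mode $a$.
\end{definition}

Every $L\in\cB$ has $\|L\|_F\le1$. If $R\ge r^*$, then $L^*$ is a convex combination of rank one tensors of Frobenius norm at most one, so $L^*\in\cB$.

\subsection{Descent in Growing Subspaces}

Let $k=2^J$. For $0\le j\le J$, let $\cD_j$ be the partition of $\{1,\dots,k\}$ into $2^j$ intervals of length $k2^{-j}$. We call these intervals \emph{dyadic}. Each $I\in\cD_j$ is allowed to contribute
\[
q_I=(j+1)^3\,|I|
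\]
new dimensions in each mode. Since $(j+1)^3\le 8\cdot 2^j$ and $\sum_j(j+1)^62^{-j}<\infty$, we have
\begin{equation}\label{eq:budget}
q_I\le8k,\qquad \sum_Iq_I\le K:=k(J+1)^4,\qquad \sum_Iq_I^2=\Theta(k^2).
\end{equation}

\begin{definition}\label{def:run}
A \emph{run} consists of subspaces $U^a_1\subseteq\dots\subseteq U^a_k\subseteq\R^{n_a}$ for each mode $a$, and tensors $H_t\in U^1_t\otimes\dots\otimes U^d_t$ for $1\le t\le k$. Its iterates are $X_1=0$ and
\[
X_{t+1}=\frac{X_t-H_t/\sqrt k}{\max\{1,\|X_t-H_t/\sqrt k\|_F\}}.
\]
Let $P^a_t$ be the orthogonal projection onto $U^a_t$, and put
\[
\Pi_t=P^1_t\otimes\dots\otimes P^d_t,\qquad G_t=G(X_t),\qquad G_I=\frac1{|I|}\sum_{t\in I}G_t.
\]
The run is \emph{$C_0$-good} if
\begin{enumerate}
\item[(a)] $\|(\Id-P^a_{\max I})(G_I)_{(a)}\|\le C_0/\sqrt{q_I}$ for every dyadic $I$ and every mode $a$, and
\item[(b)] $\|H_t-\Pi_tG_t\|_F\le1/\sqrt k$ for every $t$.
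\end{enumerate}
\end{definition}

For an interval of length one, condition (a) asks only for accuracy about $(\log k)^{-3/2}$. We will see that the final accuracy is nevertheless $O(k^{-1/2})$.

\subsection{Chaining over Time}

The next lemma bounds the total effect of the parts of the subgradients that the run discards.

\begin{lemma}\label{lem:chain}
For every $C_0$-good run and every $L\in\cB$,
\[
\Big|\sum_{t=1}^k\langle G_t,(\Id-\Pi_t)L\rangle\Big|\le3dC_0\sqrt k.
\]
\end{lemma}

\begin{proof}
Set $P^a_{k+1}=\Id$ and $\Pi_{k+1}=\Id$. For a dyadic $I$, let $s(I)=\max I$, and let $s'(I)$ be the largest element of the parent of $I$. For the root $I=\{1,\dots,k\}$, let $s'(I)=k+1$. The dyadic intervals that contain $t$ form a chain from $\{t\}$ to the root, so
$\Id-\Pi_t=\sum_{I\ni t}(\Pi_{s'(I)}-\Pi_{s(I)})$.
Exchanging the order of summation gives
\begin{equation}\label{eq:chain}
\sum_{t=1}^k\langle G_t,(\Id-\Pi_t)L\rangle=\sum_{j=0}^J\sum_{I\in\cD_j}|I|\,\big\langle G_I,(\Pi_{s'(I)}-\Pi_{s(I)})L\big\rangle.
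\end{equation}

Fix $I$ and write $s=s(I)$ and $s'=s'(I)$. Because the subspaces are nested, $Q^a_I=P^a_{s'}-P^a_s$ is an orthogonal projection and $Q^a_I=(\Id-P^a_s)Q^a_I$. Changing one mode at a time, we get
\[
\Pi_{s'}-\Pi_s=\sum_{a=1}^dP^1_s\otimes\dots\otimes P^{a-1}_s\otimes Q^a_I\otimes P^{a+1}_{s'}\otimes\dots\otimes P^d_{s'}.
\]
Apply the $a$th term to $L$ and unfold along mode $a$. The result is $Q^a_IL_{(a)}$ multiplied on the right by an orthogonal projection. By condition (a) and the duality of the spectral and nuclear norms,
\begin{equation}\label{eq:oneI}
\big|\langle G_I,(\Pi_{s'}-\Pi_s)L\rangle\big|\le\frac{C_0}{\sqrt{q_I}}\sum_{a=1}^d\|Q^a_IL_{(a)}\|_*.
\end{equation}

Now fix $j$ and $a$. The set of times $(s(I),s'(I)]$ is empty if $I$ is a right child, and is the sibling of $I$ if $I$ is a left child. These sets are disjoint as $I$ ranges over $\cD_j$, so the projections $Q^a_I$ have mutually orthogonal ranges. By Cauchy--Schwarz, $\sum_{I\in\cD_j}\|Q^a_Ix\|_2\le2^{j/2}$ for every unit vector $x$. Taking a singular value decomposition $L_{(a)}=\sum_i\lambda_ix_iy_i^T$, we obtain
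\[
\sum_{I\in\cD_j}\|Q^a_IL_{(a)}\|_*\le\sum_i\lambda_i\sum_{I\in\cD_j}\|Q^a_Ix_i\|_2\le2^{j/2}.
\]
For $I\in\cD_j$ we have $|I|/\sqrt{q_I}=\sqrt k\,2^{-j/2}(j+1)^{-3/2}$. So by (\ref{eq:oneI}), level $j$ contributes at most $dC_0\sqrt k\,(j+1)^{-3/2}$ to (\ref{eq:chain}) in absolute value. The lemma follows because $\sum_{j\ge0}(j+1)^{-3/2}<3$.
\end{proof}

\begin{theorem}\label{thm:descent}
For every $C_0$-good run, the average $\bar X=\frac1k\sum_{t=1}^kX_t$ satisfies
\[
f(\bar X)\le\min_{L\in\cB}f(L)+\frac{5+3dC_0}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
Fix $L\in\cB$. By induction $\Pi_tX_t=X_t$. Together with convexity, this gives
\begin{align*}
k\big(f(\bar X)-f(L)\big)&\le\sum_t\langle G_t,X_t-L\rangle\\
&=\sum_t\langle H_t,X_t-L\rangle+\sum_t\langle\Pi_tG_t-H_t,X_t-L\rangle-\sum_t\langle G_t,(\Id-\Pi_t)L\rangle.
\end{align*}
Condition (b) implies $\|H_t\|_F\le2$. Projecting onto the unit ball does not increase the distance to $L$, so
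\[
\|X_{t+1}-L\|_F^2\le\|X_t-L\|_F^2-\frac2{\sqrt k}\langle H_t,X_t-L\rangle+\frac4k.
\]
Summing over $t$ bounds the first sum by $\frac52\sqrt k$. The second sum is at most $2\sqrt k$, by condition (b) and $\|X_t-L\|_F\le2$. Lemma~\ref{lem:chain} bounds the third.
\end{proof}

\section{Using Collisions to Find the Subspaces}\label{sec:wedges}

We now construct a good run from $O(k\sqrt N)$ observations. Throughout this section $\beta>0$ is fixed, and $N$ is sufficiently large in terms of $d$ and $\beta$.

\subsection{Wedges}

A \emph{sample} is a uniformly random location together with the value of $T$ there. From $m$ observations without replacement we can generate $m$ independent samples in time $O(m)$. To do so, shuffle the observations. If $s$ of them have been used so far, then with probability $s/N$ repeat a uniformly chosen one of these, and otherwise take the next unused one. Each location is then uniform conditioned on the previous ones.

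\begin{definition}
A \emph{wedge} in mode $a$ is a uniformly random triple $(i,i',\phi)$, where $i,i'\in[n_a]$ and $\phi$ is a fiber of mode $a$, together with the entries of $T_{(a)}$ at $(i,\phi)$ and $(i',\phi)$.
\end{definition}

The descent is adaptive, so we want wedges that are independent. The colliding pairs in a random sample are not independent, but we can select some that are.

\begin{lemma}\label{lem:wedges}
Let $\Phi=N/n_a$ and let $W$ be an integer with $N^\beta\le W\le N^{-\beta}\Phi$. From $O(\sqrt{W\Phi})$ independent samples, in time $O(\sqrt{W\Phi}+\sqrt N)$, we can produce a sequence whose distribution is within total variation distance $O(N^{-20})$ of that of $W$ independent wedges in mode $a$.
\end{lemma}

\begin{proof}
Let $c=\lceil42/\beta\rceil$ and $h=\lceil2\sqrt{cW\Phi}\rceil$. Then $2W\le h\le\Phi$. Give each fiber $c$ slots. Draw $h$ samples, called \emph{anchors}, and put each in an empty slot of its fiber. Abort if some fiber overflows. Next draw $h$ more samples, called \emph{probes}, and send each to a uniformly random slot of its fiber. A probe \emph{hits} the anchor in that slot, if there is one. The first time an anchor $(i,\phi)$ is hit, say by $(i',\phi)$, output $(i,i',\phi)$. Stop after $W$ outputs, and abort if there are fewer. The collisions can be found by radix sort in base $\lceil\sqrt N\rceil$, which takes time $O(h+\sqrt N)$.

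The probability of an overflow is at most
\[
\Phi\binom h{c+1}\Phi^{-c-1}\le h(h/\Phi)^c=O(N\cdot N^{-\beta c/2})=O(N^{-20}).
\]
For the analysis, modify the process so that after an overflow it puts the anchors in any $h$ distinct slots and continues. It outputs the row of the anchor, the row of the probe and the fiber of the anchor. Whatever the anchors are, each probe now hits each given anchor with probability $1/(c\Phi)$, independently of its own row and of the other probes. Hence the anchors, the rows of the probes, and the pattern of which probe hits which anchor are mutually independent. The outputs use distinct anchors and distinct probes, selected by the pattern alone. Conditioned on the pattern, they are therefore independent uniform triples.

While there are fewer than $W\le h/2$ outputs, each probe yields a new one with probability at least $h/(2c\Phi)$. Since $h^2/(2c\Phi)\ge2W$, the Chernoff bound shows that we get $W$ outputs except with probability $e^{-W/4}$.
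\end{proof}

\subsection{From Wedges to Subspaces}

We use two known results. The first is due to Le, Levina and Vershynin and extends a theorem of Feige and Ofek \cite{FO}.

\begin{fact}[{\cite[Theorem 2.1]{LLV}}]\label{fact:llv}
Let $A$ be the adjacency matrix of a graph on $v$ vertices whose edges appear independently, each with probability at most $p$. For $s\ge1$, the following holds with probability at least $1-v^{-s}$. Choose any set of at most $10/p$ vertices and delete the edges incident to it. If the resulting graph has adjacency matrix $A'$ and maximum degree $D'$, then $\|A'-\E A\|=O\big(s^{3/2}(\sqrt{vp}+\sqrt{D'})\big)$.
\end{fact}

The second is the guarantee for the block power method.

\begin{fact}[{\cite[Theorems 9.1 and 9.2]{HMT}}]\label{fact:power}
Let $M$ be a $\nu\times\nu$ matrix, let $q<\nu$, and let $\Omega$ be a $\nu\times q$ standard Gaussian matrix. Let $P$ be the orthogonal projection onto the range of $(MM^T)^sM\Omega$. Then almost surely
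\[
\|(\Id-P)M\|\le\big(1+\|\Omega_2\|\,\|\Omega_1^{-1}\|\big)^{1/(2s+1)}\sigma_{q+1}(M).
\]
Here $\sigma_{q+1}$ is the $(q+1)$st singular value, and $\Omega_1,\Omega_2$ are the first $q$ and last $\nu-q$ rows of $\Omega$ in the basis of right singular vectors of $M$.
\end{fact}

Both $\Omega_1$ and $\Omega_2$ are standard Gaussian. So for $\nu\le N$ we have $\|\Omega_2\|\,\|\Omega_1^{-1}\|\le N^{O(1)}$ with probability $1-N^{-20}$, and then $s=O(\log N)$ gives $\|(\Id-P)M\|\le2\sigma_{q+1}(M)$.

\begin{lemma}\label{lem:subspace}
There is a constant $C_0$ with the following property. Let $\nu=n_a$ and let $q$ be a positive integer with $q^2\le64N^{-\beta}\nu$. Let $G$ be the average of fixed tensors $G_t$, $t\in I$, with entries $\pm1/\sqrt N$. Using a $\mathrm{Poisson}(\nu q^2)$ number of independent wedges in mode $a$, we can find a subspace of dimension at most $q$ whose orthogonal projection $P$ satisfies
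\[
\|(\Id-P)G_{(a)}\|\le C_0/\sqrt q
\]
with probability $1-O(N^{-20})$. For each wedge we evaluate one of the $G_t$ at each of its two locations and do $\tO(1)$ other work. The remaining time is $O(\nu q^3\log N)$.
\end{lemma}

\begin{proof}
Let $M=G_{(a)}G_{(a)}^T$. This matrix is positive semidefinite with trace at most one, so $\sigma_{q+1}(M)\le1/q$. For each wedge $(i,i',\phi)$, choose $t,t'\in I$ independently and uniformly, and give the wedge the label
\[
y=N\,(G_t)_{(a)}(i,\phi)\,(G_{t'})_{(a)}(i',\phi)\in\{\pm1\}.
\]
There are $N/\nu$ fibers, so $\E[y\mid i,i']=\nu M_{i,i'}$. Let $Y_{i,i'}$ be the label of the first wedge with rows $(i,i')$, or zero if there is none. Because the number of wedges is Poisson, the entries of $Y$ are independent. Each is nonzero with probability $p=1-e^{-q^2/\nu}$. Put $D=\nu p$. Then $q^2/2\le D\le q^2$ and $\E Y=DM$.

Call a row or column \emph{heavy} if it has more than $2D$ nonzero entries. By Chebyshev's inequality a row is heavy with probability at most $1/D$, so the expected number of heavy rows is at most $1/p$. The rows are independent, so by the Chernoff bound there are at most $5/p$ heavy rows except with probability $e^{-4/p}$. This is negligible because $1/p\ge N^\beta/64$. The same holds for columns. Let $Y'$ be $Y$ with all heavy rows and columns set to zero.

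The positive entries of $Y$ form a bipartite graph on $2\nu$ vertices with independent edges of probability at most $p$. So do the negative entries. Apply Fact~\ref{fact:llv} to both graphs, with $s=\lceil20/\beta\rceil$ and with the heavy rows and columns as the chosen set. Subtracting gives $\|Y'-DM\|=O(\sqrt D)$ with probability $1-O(N^{-20})$. Hence $\widehat M=Y'/D$ satisfies
\[
\|\widehat M-M\|=O(1/q)\qquad\text{and}\qquad\sigma_{q+1}(\widehat M)=O(1/q).
\]
Let $P$ come from Fact~\ref{fact:power} applied to $\widehat M$. Since $\widehat M$ has at most $2\nu q^2$ nonzero entries, finding a basis for the range of $P$ takes time $O(\nu q^3\log N)$. Finally,
\[
\|(\Id-P)G_{(a)}\|^2=\|(\Id-P)M(\Id-P)\|\le\|(\Id-P)\widehat M\|+\|\widehat M-M\|=O(1/q).\qedhere
\]
\end{proof}

\subsection{Estimating the Projected Subgradient}

Condition (b) needs only a few samples. The entries of a subgradient all have the same magnitude, and for this reason the subspaces do not have to be incoherent.

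\begin{lemma}\label{lem:core}
Let $G$ be a fixed tensor with entries $\pm1/\sqrt N$, and let $\Pi$ be a fixed orthogonal projection of rank at most $K^d$. From the entries of $G$ at $O(kK^d\log N)$ independent uniform locations, we can find $H$ in the range of $\Pi$ such that $\|H-\Pi G\|_F\le1/\sqrt k$ with probability $1-N^{-20}$.
\end{lemma}

\begin{proof}
Let $\mathbf 1_e$ be the indicator tensor of a uniform location $e$. Then $V=NG_e\,\Pi\mathbf 1_e$ satisfies
\[
\E V=\Pi G,\qquad \E\|V\|_F^2=\sum_e\|\Pi\mathbf 1_e\|_F^2=\Tr\Pi\le K^d.
\]
By Markov's inequality, an average of $90kK^d$ copies of $V$ is within $1/(3\sqrt k)$ of $\Pi G$ with probability at least $9/10$. Form $O(\log N)$ such averages. With probability $1-N^{-20}$, more than half of them are this close. Let $H$ be an average that is within $2/(3\sqrt k)$ of more than half of the averages. On that event such an $H$ exists, and any such $H$ is within $1/\sqrt k$ of $\Pi G$.
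\end{proof}

\subsection{The Fast Algorithm}

The algorithm uses separate independent samples for each application of Lemma~\ref{lem:wedges} and Lemma~\ref{lem:core}. If any step aborts or runs out of wedges, it outputs zero.

\begin{enumerate}
\item For each mode $a$, use Lemma~\ref{lem:wedges} to make a list of $W_a=2n_a\sum_Iq_I^2$ wedges. Set $U^a_0=\{0\}$ and $X_1=0$.
\item For $t=1,\dots,k$:
\begin{enumerate}
\item[(i)] For each mode $a$ and each dyadic $I$ with $\max I=t$, apply Lemma~\ref{lem:subspace} to $G_I$ with $q=q_I$, using the next unused wedges on the list. Let $U^a_t$ be the span of $U^a_{t-1}$ and the subspaces found.
\item[(ii)] Apply Lemma~\ref{lem:core} to $G_t$ and $\Pi_t$ to get $H_t$. Compute $X_{t+1}$ as in Definition~\ref{def:run}.
\end{enumerate}
\item Output $\bar X=\frac1k\sum_{t=1}^kX_t$.
\end{enumerate}

\begin{theorem}\label{thm:fast}
There is a constant $C_1\ge1$ such that the following holds. Let $k$ be a power of two with
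\begin{equation}\label{eq:range}
k^2\le N^{-\beta}\min_an_a,\qquad kn\le N^{1/2-\beta},\qquad k^{d+1}\le N^{1/2-\beta}.
\end{equation}
For any tensor $T$ and scale $R$, the algorithm uses at most $C_1k\sqrt N$ observations and runs in time
\[
O(k\sqrt N)+\tO(nk^{d+1}+k^{2d+2}).
\]
With probability at least $1-N^{-10}$, its output satisfies $f(\bar X)\le\min_{L\in\cB}f(L)+O(1/\sqrt k)$. Any entry of $\bar X$ can be computed in time $O(K^d)$.
\end{theorem}

\begin{proof}
\emph{Observations.} By (\ref{eq:budget}), $W_a=\Theta(n_ak^2)$. By (\ref{eq:range}), $W_a\ge n_a\ge N^\beta$ and $W_an_a/N=O(N^{-2\beta})$. So Lemma~\ref{lem:wedges} applies, and it uses $O(\sqrt{W_aN/n_a})=O(k\sqrt N)$ samples and time. Each $U^a_t$ has dimension at most $K$. Hence step (ii) uses $O(k^2K^d\log N)=\tO(k^{d+2})$ samples in total, which is $O(k\sqrt N)$ by (\ref{eq:range}).

\emph{Correctness.} At a cost of $O(N^{-20})$ in probability, we may assume that the lists consist of independent wedges. The total number of wedges requested in mode $a$ is Poisson with mean $W_a/2$, and it exceeds $W_a$ with probability at most $e^{-W_a/6}$. So we may also assume that the lists are infinite.

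Each application of Lemma~\ref{lem:subspace} or Lemma~\ref{lem:core} now uses data that is independent of everything used before. Conditioned on the past, the tensors and projections it is applied to are fixed. The entries of $G_t$ that it needs are at observed locations, so we can compute them from $X_t$. The hypothesis of Lemma~\ref{lem:subspace} holds because $q_I^2\le64k^2$. There are $O(k)$ applications, so the run is $C_0$-good with probability $1-O(kN^{-20})\ge1-N^{-10}$. Theorem~\ref{thm:descent} gives the bound on $f(\bar X)$.

\emph{Time.} We keep an orthonormal basis of each $U^a_t$ and only ever append vectors to it. This takes total time $O(nK^2)$. Each of $X_t$, $H_t$ and $\bar X$ is stored by its at most $K^d$ coordinates in the product basis. The coordinates of $\Pi_t\mathbf 1_e$ are the tensor product of $d$ rows of the basis matrices. So an entry of any of these tensors costs $O(K^d)$, and so does each sample in step (ii). Step (ii) therefore takes total time $\tO(k^2K^{2d})$.

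When $X_t$ is formed, we also multiply out its first mode and store the result, in time $O(nK^d)$. After that an entry of $X_t$ costs only $O(K^{d-1})$. Labeling all the wedges thus takes time $\tO(knK^d+nk^2K^{d-1})$. The rest of step (i) takes time $O(n\sum_Iq_I^3\log N)=\tO(nk^3)$. Since $K=\tO(k)$, these bounds add up to the claimed running time.
\end{proof}

\section{Spectral Bounds for Many Observations}\label{sec:spectral}

It remains to treat large $m$ and arbitrary shapes. Until the final proofs, we assume $d=3$ and $n_3=n\ge2$, and we take $R=r^*$.

\subsection{The Relaxation}

For a matrix $\rho$ with rows and columns indexed by $[n_1]\times[n_2]$, define its partial transpose by $\rho^\Gamma_{(i,j'),(i',j)}=\rho_{(i,j),(i',j')}$. The following set keeps only a few of the moment constraints used in \cite{BM}.

\begin{definition}
Let $\cK$ be the set of tensors $X$ with all $|X_e|\le\Lambda/\sqrt N$ for which there are symmetric matrices $\Theta$ and $\rho$ with
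\[
\begin{pmatrix}\Theta&X_{(3)}\\X_{(3)}^T&\rho\end{pmatrix}\succeq0,\qquad\Tr\Theta\le1,\qquad\Tr\rho\le1,\qquad\rho=\rho^\Gamma.
\]
\end{definition}

If $x,y,z$ have norm at most one, then $x\otimes y\otimes z$ satisfies the displayed constraints with $\Theta=zz^T$ and $\rho=xx^T\otimes yy^T$. By convexity and the assumption on $\Lambda$, we have $L^*\in\cK$.

\begin{claim}\label{claim:cs}
For a tensor $Z$, let $A(Z)=(Z_{(3)}^TZ_{(3)})^\Gamma$. Every $X\in\cK$ satisfies $\|X\|_F\le1$ and $\langle Z,X\rangle^2\le\|A(Z)\|$.
\end{claim}

\begin{proof}
Write the block matrix as the Gram matrix of vectors $g_l$ and $w_{i,j}$. Then $X_{i,j,l}=\langle g_l,w_{i,j}\rangle$, so $\|X\|_F^2\le\Tr\Theta\cdot\Tr\rho\le1$. By Cauchy--Schwarz,
\[
\langle Z,X\rangle^2\le\sum_l\Big\|\sum_{i,j}Z_{i,j,l}w_{i,j}\Big\|_2^2=\langle Z_{(3)}^TZ_{(3)},\rho\rangle=\langle A(Z),\rho^\Gamma\rangle\le\|A(Z)\|.
\]
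The last step holds because $\rho^\Gamma=\rho$ is positive semidefinite with trace at most one.
\end{proof}

\subsection{The Norm of $A(Z)$}

From now on, the entries of $Z$ are independent. Each is a uniform sign with probability $p$, and is zero otherwise. We use two known inequalities.

\begin{fact}[{\cite[Corollary 3.12]{BaH}}]\label{fact:entries}
An $a\times b$ matrix $Y$ with independent entries distributed as above satisfies $\Pr[\|Y\|>c\sqrt{p(a+b)}+t]\le(a+b)e^{-t^2/c}$ for all $t\ge0$, where $c$ is an absolute constant.
\end{fact}

\begin{fact}[{\cite[Section 2.3]{BrH}}]\label{fact:free}
Let $Y$ be a sum of independent centered $h\times h$ matrices, each of norm at most $b$. Put $\sigma^2=\max\{\|\E YY^T\|,\|\E Y^TY\|\}$ and $v^2=\sup_{\|M\|_F\le1}\E\langle Y,M\rangle^2$, and let $\lambda=\log(2h)$. Then
\[
\E\|Y\|\le2\sigma+O\big(v^{1/2}\sigma^{1/2}\lambda^{3/4}+b^{1/3}\sigma^{2/3}\lambda^{2/3}+b\lambda\big).
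\]
In particular, by Young's inequality, $\E\|Y\|=O(\sigma+v\lambda^{3/2}+b\lambda^2)$.
\end{fact}

Both are stated in the references for self-adjoint matrices, and the forms above follow by the usual dilation. The method of decoupling a matrix polynomial and then applying an inequality like Fact~\ref{fact:free} was developed in general by Bandeira, Lucca, Nizi\'c-Nikolac and van Handel \cite{BLNH}.

\begin{theorem}\label{thm:spectral}
$\E\|A(Z)\|=O\big(p(\sqrt N+n)+\log^4N\big)$.
\end{theorem}

\begin{proof}
Write $A(Z)=\sum_{e,e'}Z_eZ_{e'}B_{e,e'}$. For $e=(i,j,l)$ and $e'=(i',j',l')$, the matrix $B_{e,e'}$ is zero unless $l=l'$, in which case it has a single one, in row $(i,j')$ and column $(i',j)$. The terms with $e=e'$ form a diagonal matrix with $\mathrm{Binomial}(n,p)$ entries. By the Chernoff bound, its expected norm is $O(pn+\log N)$.

Let $Z'$ be an independent copy of $Z$, and put $Y=\sum_{e,e'}Z_eZ'_{e'}B_{e,e'}$. If $\cJ$ is a uniformly random set of locations, then the terms of $A(Z)$ with $e\ne e'$ add up to
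\[
4\E_{\cJ}\sum_{e\in\cJ,\,e'\notin\cJ}Z_eZ_{e'}B_{e,e'}.
\]
For fixed $\cJ$, the inner sum has the same law as the conditional expectation of $Y$ given $(Z_e)_{e\in\cJ}$ and $(Z'_e)_{e\notin\cJ}$. By Jensen's inequality, the terms with $e\neq e'$ have expected norm at most $4\E\|Y\|$.

Let $Z'_l$ be the $l$th $n_1\times n_2$ slice of $Z'$, and let $E_{i,j}$ be the $n_1\times n_2$ matrix units. After permuting columns,
\[
Y=\sum_{i,j,l}Z_{i,j,l}\;E_{i,j}\otimes(Z'_l)^T.
\]
Condition on $Z'$. The summands are then independent and centered, with norm at most $b=\max_l\|Z'_l\|$. Direct computation gives
\[
\E_ZYY^T=pn_2\,\Id\otimes Z'_{(2)}(Z'_{(2)})^T,\qquad\E_ZY^TY=pn_1\,\Id\otimes Z'_{(1)}(Z'_{(1)})^T.
\]
For a matrix $M=\sum_{i,j}E_{i,j}\otimes M_{i,j}$ we have
\[
\E_Z\langle Y,M\rangle^2=p\sum_{i,j}\sum_l\langle(Z'_l)^T,M_{i,j}\rangle^2\le p\,\|Z'_{(3)}\|^2\|M\|_F^2,
\]
so $v\le\sqrt p\,\|Z'_{(3)}\|$. The third side is the longest, so $\log^3N=O(n_3)$. Fact~\ref{fact:free} now gives
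\[
\E_Z\|Y\|=O\Big(\sum_{a=1}^3\sqrt{pn_a}\,\|Z'_{(a)}\|+b\log^2N\Big).
\]
It remains to average over $Z'$. By Fact~\ref{fact:entries},
\[
\sqrt{pn_a}\,\E\|Z'_{(a)}\|=\sqrt{pn_a}\cdot O\Big(\sqrt{pn_a}+\sqrt{pN/n_a}+\sqrt{\log N}\Big)=O(pn+p\sqrt N+\log N).
\]
The same fact and a union bound over the slices give $\E b=O(\sqrt{pn}+\sqrt{\log N})$. Hence $\E b\cdot\log^2N=O(pn+\log^4N)$, and the theorem follows.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:sdp}, Theorem~\ref{thm:main} and Corollary~\ref{cor:rank}}

We will twice merge several modes into one. This preserves the form (\ref{eq:model}), the sampling model, and the quantities $N$, $r^*$, $\delta$ and $\err$.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
We may assume $N\ge2$. Let $a$ be the least index with $n_1\cdots n_a>\sqrt N$. Merge the modes before $a$, and merge the modes after $a$, treating an empty group as a side of length one. The result is a third-order tensor whose sides are at most $\max\{\sqrt N,n\}$. So it suffices to treat $d=3$ and $n_3=n$.

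Let $p=m/(2N)$ and $u=\log(2/\epsilon)$. Keep a random subset of the observations, whose size is drawn from $\mathrm{Binomial}(N,p)$. This is possible except with probability $e^{-m/6}$, and otherwise we output zero. Up to this failure probability, the indicators $\xi_e$ of the kept locations are independent with mean $p$. Define
\[
\psi_X(e)=\sqrt N\big(|X_e-\bar T_e|-|\bar T_e|\big),\qquad\text{so that}\qquad f(X)-f(0)=\frac1N\sum_e\psi_X(e).
\]
The algorithm finds $\widehat X\in\cK$ that minimizes $\frac1{pN}\sum_e\xi_e\psi_X(e)$ to within $1/N$, and outputs $r^*\sqrt N\widehat X$. Clipping $\bar T_e$ to $[-1,1]$ does not change $\psi_X$ for $X\in\cK$. This is then a semidefinite program with bounded data, whose feasible region is bounded and contains a ball of radius $N^{-O(1)}$ in the subspace $\rho=\rho^\Gamma$. It can be solved in time $\mathrm{poly}(N)$.

We always have $f(\widehat X)-f(L^*)\le2$, which proves the theorem if $u>m/6$. So assume $u\le m/6$, and hence $e^{-m/6}\le\epsilon/2$. Since $L^*\in\cK$,
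\[
f(\widehat X)-f(L^*)\le2\,\Xi+\frac1N,\qquad\text{where}\quad\Xi=\sup_{X\in\cK}\Big|\frac1{pN}\sum_e(\xi_e-p)\psi_X(e)\Big|.
\]
As a function of $X_e$, the quantity $\psi_X(e)$ is $\sqrt N$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle \cite{LT}, followed by Claim~\ref{claim:cs} and Theorem~\ref{thm:spectral}, give
\[
\E\Xi\le\frac{4\sqrt N}{pN}\E\sup_{X\in\cK}|\langle Z,X\rangle|\le\frac{8\sqrt N}m\sqrt{\E\|A(Z)\|}=O\Bigg(\sqrt{\frac{\sqrt N+n}m}+\frac{\sqrt N\log^2N}m\Bigg).
\]

Finally we use Talagrand's inequality, in the form of Klein and Rio \cite{KR}. It applies to a supremum $\Xi$ of sums of independent centered terms, where each term has magnitude at most $b$ and each sum has variance at most $w$. It gives $\Xi\le2\E\Xi+O(\sqrt{wu}+bu)$ with probability $1-e^{-u}$. Here $|\psi_X(e)|\le\Lambda$ and $\sum_e\psi_X(e)^2\le N\|X\|_F^2\le N$. So we may take $b=2\Lambda/m$ and $w=2/m$. The theorem now follows from (\ref{eq:scale}).
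\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=m/\sqrt N$, $R=r^*$ and $\beta=\alpha/(8d)$, and note that $\alpha<1/2$. The zero tensor has error at most $\delta+r^*$. So we may assume that $\kappa$ exceeds a large constant. Since $m\le N$, it follows that $N$ is large too.

Suppose first that $\kappa>N^\beta$. Apply Theorem~\ref{thm:sdp} with $\Lambda=\sqrt N$ and $\epsilon=N^{-10}$. The error is at most
\[
\delta+O(r^*)\big(\kappa^{-1/2}+\kappa^{-1}\log^2N\big)=\delta+O(r^*\kappa^{-1/2}).
\]
The time is $\mathrm{poly}(N)=\mathrm{poly}(\kappa)$, and the hypothesis is stored explicitly.

Now suppose that $\kappa\le N^\beta$. Merge every side shorter than $N^{4\beta}$ into the longest side. All sides then lie between $N^{4\beta}$ and $N^{1/2-\alpha/2}$, and the order is at most $d$. Let $k$ be the largest power of two with $C_1k\le\kappa$. Then
\[
k^2\le N^{2\beta},\qquad kN^{1/2-\alpha/2}\le N^{1/2-\beta},\qquad k^{d+1}\le N^{\alpha/4},
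\]
so (\ref{eq:range}) holds. By Theorem~\ref{thm:fast} and (\ref{eq:scale}), the hypothesis $r^*\sqrt N\bar X$ has error at most $\delta+O(r^*\kappa^{-1/2})$. The running time is
\[
O(m)+\tO(N^{1/2-\alpha/4}+N^{\alpha/2})=O(m).
\]

For an $n\times n\times n$ tensor with $m\le n^{5/3-\alpha}$, we use Theorem~\ref{thm:fast} directly, with $\beta=1/24$ and with $k$ chosen in the same way. Here $k\le n^{1/6-\alpha}$, so (\ref{eq:range}) holds. Also $nk^4\le kn^{3/2-3\alpha}$ and $k^8\le kn^{7/6}$, so the running time is again $O(m)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Take $R=\sqrt r$. Each unfolding of $L^*=T_0/\sqrt{rN}$ has rank at most $r$ and Frobenius norm at most $1/\sqrt r$. Its nuclear norm is therefore at most one, and $L^*\in\cB$. Let $\beta=\min\{\alpha,1/24\}$, and let $k$ be the least power of two above a large constant times $r/\gamma^2$. Then $k=O(n^{3/8-\alpha})$, so (\ref{eq:range}) holds for large $n$. Theorem~\ref{thm:fast} and (\ref{eq:scale}) give error $\delta+O(\sqrt{r/k})\le\delta+\gamma$, with the stated number of observations and running time.
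\end{proof}

\appendix

\section{Reduction from Unknown to Known Scale}\label{app}

Suppose that in Theorem~\ref{thm:main} we know only that $R_0\le r^*\le N^{O(1)}R_0$. As before, we may assume that $\kappa=m/\sqrt N$ is large. Using half of the observations, run the algorithm for each of the $O(\log N)$ scales $R_i=2^iR_0$ needed to cover this range. Let $X^{(i)}$ be the resulting hypotheses.

In every case $\|X^{(i)}\|_F\le R_i\sqrt N$. So for a uniform location $e$, the variable $|X^{(i)}_e-T_e|-|T_e|$ has mean $\err(X^{(i)})-\err(0)$ and second moment at most $R_i^2$. Generate $O(\kappa\log N)$ fresh independent samples as in Section~\ref{sec:wedges}, counting the first half of the observations as already used. With probability $1-N^{-10}$, the median of means estimates each of these means to within $R_i/\sqrt\kappa$.

Output the hypothesis $X$ that minimizes its estimate plus $R_i/\sqrt\kappa$. Then
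\[
\err(X)\le\err(X^{(i)})+2R_i/\sqrt\kappa\qquad\text{for every }i.
\]
Choosing $i$ with $r^*\le R_i\le2r^*$ gives the error bound of Theorem~\ref{thm:main}, with probability $1-2N^{-10}$. The lists of wedges do not depend on the scale, so they are built only once. The rest of the work grows by a polylogarithmic factor, which the estimates in the proof of Theorem~\ref{thm:main} absorb.

\end{document}
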